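# Periodic Symmetric Neural Networks on a Line Can Remember Forever If and Only If Their Noise Is Not Logistic

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network with symmetric stochastic connections is commonly treated as a Boltzmann machine, because its Gaussian activation function is close to the logistic one. This paper shows that closeness does not preserve even the number of stationary distributions. We consider sequentially updated binary neurons on the infinite line, with symmetric, periodic weights of finite range and an activation function that is any distribution function with values strictly between 0 and 1. If this function is logistic, the stationary distribution is known to be unique. For every other function we construct one network that has a stationary distribution for every infinite bit sequence and displays that sequence with arbitrarily small error. The proof builds a clock that is driven by the noise itself, uses it to simulate any asynchronous one-dimensional cellular automaton, and then applies Gács's storage theorem. The result extends to Zhao's recurrent stochastic binary networks when parallel connections are allowed. The period and the weights are very large.

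**Key words:** stochastic binary network; Boltzmann machine; Markov random field; positive rates problem; reliable cellular automaton

In a Boltzmann machine, symmetric weights and a logistic activation function together give a Gibbs distribution. Physical noise sources are seldom logistic. In the recurrent stochastic binary network (RSBN) of Zhao [1] the randomness lies in the connections, and a neuron with many inputs has a nearly Gaussian activation function. Zhao replaces it by a logistic function and argues that the network is approximately a Boltzmann machine and a Markov random field. He leaves the exact energy function undetermined. The same replacement appears in later work on synaptic sampling [2] and on networks driven by background activity [3]. Gaussian noise is known to violate detailed balance [4]. The question is how much of the equilibrium theory survives when only the symmetry of the weights is kept.

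The line gives a sharp test. A one-dimensional Boltzmann machine with bounded weights of finite range has a single stationary distribution [5]. The positive rates conjecture asserted the same for all homogeneous noisy systems of finite range on the line. It holds for attractive nearest-neighbour spin systems [6], and other restricted classes are still being studied [7]. Tsirelson [8] stored a bit with rules that vary in space and time. Gács [9] refuted the conjecture with a homogeneous automaton that also works asynchronously. His cells are elaborate computers, with no energy function and no reciprocity between neighbours.

We show that threshold neurons with symmetric, periodic weights can do the same whenever their noise is not logistic. All neurons have the same activation function and the same update rate, and there is no external drive. To our knowledge this is new even for Gaussian noise.

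Several ideas come from earlier work. The error correction is entirely Gács's, and we quote his theorem. The use of a strong clock to run directed computations in a symmetric network appears in Refs. [10,11]. Our clock contains a ring with cosine weights [12]. It is powered by a cycle that draws work from a non-reciprocal response, as in odd elasticity [13]; simulation by ratchets is also the subject of Ref. [14]. The new steps are to find such a cycle in every non-logistic noise law, to make the clock restart from every state, and to put the resulting faults into the form that Gács's theorem requires.

## 1 Definition

A *noise law* is a nondecreasing function $F:\mathbb R\to(0,1)$ with limits 0 at $-\infty$ and 1 at $+\infty$. Continuity is not assumed. The law is *logistic* if $\log(F/(1-F))$ is an affine function.

**Definition 1.** A *periodic symmetric network* has neurons $x_i\in\{0,1\}$, $i\in\mathbb Z$, biases $b_i$, and weights $w_{ij}=w_{ji}$ with $w_{ii}=0$. The weights vanish when $|i-j|$ is large. Weights and biases are invariant under a shift by some period $P$. Each neuron is updated at the points of its own Poisson process of rate 1, and then becomes 1 with probability

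$$q_i(x)=F(h_i(x)),\qquad h_i(x)=b_i+\sum_jw_{ij}x_j .$$

This is sequential updating in continuous time. An *$\eta$-variant* of the network has any update probabilities $q_i$ that satisfy $|q_i-F(h_i)|\le\eta$ and depend only on the $x_j$ with $w_{ij}\ne0$. The network is a variant of itself.

We specify a network by listing the terms of a formal quadratic polynomial $G$, the negative of the energy. The field $h_i$ is the increase in $G$ when $x_i$ changes from 0 to 1. Weights given in this way are automatically symmetric.

## 2 The Stationary Distributions

**Theorem 1.** Let $F$ be a noise law.

(a) If $F$ is logistic, every periodic symmetric network has exactly one stationary distribution.

(b) If $F$ is not logistic, then for every $\kappa>0$ there are a periodic symmetric network and an $\eta>0$ with the following property. For every $\eta$-variant and every sequence $\varrho\in\{0,1\}^{\mathbb Z}$ there is a stationary distribution $\mu_\varrho$ such that

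$$\mu_\varrho(x_{iP}=\varrho_i)\ge1-\kappa\qquad\text{for all }i\in\mathbb Z .$$

Part (a) is classical. The network is then a stochastic Ising model with a bounded potential of finite range. In one dimension every stationary distribution of such a model is a Gibbs distribution, even without translation invariance [5], and the Gibbs distribution is unique [15].

For part (b) we need asynchronous automata. Let $\Sigma$ be a finite set of bit strings with two marked bits, the *flag* and the *coin*. A *rule* is a map $\mathrm{Tr}:\Sigma^3\times\{0,1\}\to\Sigma$ such that $\mathrm{Tr}(s_-,s,s_+,c)$ differs from $s$ and has coin $c$. A *history* is a map $\zeta:\mathbb Z\times[0,\infty)\to\Sigma$ that is piecewise constant and right-continuous in time. The *switches* of cell $i$ are the time 0 and the jump times of $\zeta(i,\cdot)$.

**Definition 2.** Fix a rule and constants $0<\tau_1<\tau_2$ and $C$. A *window* is a set $\{i\}\times I$, where $I$ is a time interval of length at most $C$. It is *defective* if one of the following holds.

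- $I$ contains an interval longer than $\tau_2$ without a switch of cell $i$.
- $I$ contains consecutive switches $t_1<t_2$ of cell $i$ with $t_2-t_1<\tau_1$.
- $I$ contains consecutive switches $t_1<t_2$ of cell $i$ such that no $c$ and no $t\in(t_1,t_2-\tau_1/2]$ satisfy
$$\zeta(i,t_2)=\mathrm{Tr}(\zeta(i-1,t),\zeta(i,t),\zeta(i+1,t),c).$$

The *coin of the window* is the coin written at the second switch of cell $i$ in $I$, if there is one.

A random history is an *$\varepsilon$-trajectory* if it satisfies the following bound for all $k,l\ge0$. For any $k+l$ disjoint windows, the probability that the first $k$ are defective and the other $l$ have prescribed coins is at most

$$\varepsilon^k(1/2+\varepsilon)^l. \tag{1}$$

The bound must also hold conditionally on the history up to any time earlier than all times in the windows.

**Theorem A** (Gács [9]). For every $\kappa>0$ there are a rule and constants $0<\tau_1<\tau_2$, $C$ and $\varepsilon>0$ with the following property. For every $\varrho\in\{0,1\}^{\mathbb Z}$ there is a configuration $\xi\in\Sigma^{\mathbb Z}$ such that, in every $\varepsilon$-trajectory starting from $\xi$, the flag of $\zeta(i,t)$ equals $\varrho_i$ with probability at least $1-\kappa$, for all $i$ and $t$.

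This is the information storage theorem for primitive variable-period media, in our notation (Sections 5.2 and 6 of the first arXiv version of Ref. [9]). We have merged the conditions on timing and computation and imposed them on all windows of bounded length. This only strengthens the hypothesis. The following theorem carries Gács's result over to networks.

**Theorem 2.** Let $F$ be a noise law that is not logistic. For every rule and all $0<\tau_1<\tau_2$, $C$ and $\varepsilon>0$, there are a periodic symmetric network, an $\eta>0$ and a unit of time with the following property. For every $\xi\in\Sigma^{\mathbb Z}$, every $\eta$-variant, started from a suitable state, can be coupled with an $\varepsilon$-trajectory $\zeta$ starting from $\xi$ so that for all $i$

$$\limsup_{t\to\infty}\frac1t\int_0^t Prob\big(x_{iP}(u)\ne\text{flag of }\zeta(i,u)\big)\,du\le\varepsilon. \tag{2}$$

**Proof of Theorem 1(b).** Apply Theorem A with $\kappa/2$. We may decrease its $\varepsilon$ so that $\varepsilon\le\kappa/2$. Apply Theorem 2, and let $\mu_\varrho$ be a weak limit point of the time averages of the distribution of the network. A spin system with bounded rates of finite range is a Feller process, so $\mu_\varrho$ is stationary [16]. Theorem A and (2) give $\mu_\varrho(x_{iP}\ne\varrho_i)\le\kappa$. □

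Sections 3 to 6 prove Theorem 2.

## 3 Two Neurons and the Logistic Law

Consider two neurons with weight $J>0$ and biases $a,b$. Put $D(s)=F(s+J)-F(s)$. Then

$$0\le D(s)\le D_*:=\max(F(J),1-F(0))<1 .$$

The two means $X,Y$ satisfy

$$\dot X=-X+F(a)+D(a)Y,\qquad \dot Y=-Y+F(b)+D(b)X. \tag{3}$$

This system contracts at rate $1-D_*$ in the maximum norm. Its fixed point is $(p(a,b),p(b,a))$, where

$$p(a,b)=F(a)+D(a)p(b,a)=(1-p(b,a))F(a)+p(b,a)F(a+J). \tag{4}$$

Iterating the last expression shows that $p$ is nondecreasing in both arguments. The *work* of a rectangle $[a_0,a_1]\times[b_0,b_1]$ is the counterclockwise integral

$$\Omega=\oint p(a,b)\,da+p(b,a)\,db .$$

**Lemma 1.** If $F$ is not logistic, there are a $J>0$ and a rectangle with $\Omega>0$.

**Proof.** Exchanging the two intervals changes the sign of $\Omega$. So it suffices to show that $F$ is logistic if $\Omega=0$ for every $J$ and every rectangle. In that case

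$$\int_{a_0}^{a}[p(s,b)-p(s,b_0)]\,ds=\int_{b_0}^{b}[p(s,a)-p(s,a_0)]\,ds .$$

Let $a_0,b_0\to-\infty$. Since $p(s,-\infty)=F(s)$, monotone convergence and (4) give

$$\Psi(a,b)=\Psi(b,a),\qquad\text{where }\Psi(a,b)=\int_{-\infty}^aD(s)p(b,s)\,ds. \tag{5}$$

These integrals are finite because $\int_{-\infty}^aD=\int_a^{a+J}F$.

First we show that $F$ is Lipschitz. Take $J=1$, $a<a'$ and $s\le0$. By (4) and monotonicity,

$$p(a',s)-p(a,s)\ge(1-p(s,a))(F(a')-F(a))\ge(1-F(1))(F(a')-F(a)).$$

Hence

$$a'-a\ge\Psi(a',0)-\Psi(a,0)=\Psi(0,a')-\Psi(0,a)\ge(1-F(1))(F(a')-F(a))\int_0^1F .$$

Now let $J\to0$. We have $D=O(J)$ uniformly, so $p(b,s)=F(b)+D(b)F(s)+O(J^2)$. Also

$$\int_{-\infty}^aDF=\frac12\int_a^{a+J}F^2-\frac12\int_{-\infty}^aD^2=\frac J2F(a)^2+O(J^2).$$

If $F$ is differentiable at $a$ and $b$, it follows that

$$\Psi(a,b)=JF(a)F(b)+\frac{J^2}2\big(F'(a)F(b)+F'(b)F(a)^2\big)+o(J^2).$$

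Equation (5) now gives

$$F'(a)F(b)(1-F(b))=F'(b)F(a)(1-F(a)).$$

Thus the locally Lipschitz function $\log(F/(1-F))$ has a constant derivative almost everywhere. It is therefore affine. □

From now on we fix $J$ and a rectangle with $\Omega>0$.

## 4 A Symmetric Module

Each cell of the automaton is simulated by a *module* of $P$ neurons. Module $i$ occupies the sites $iP,\dots,iP+P-1$. All modules are identical, and only adjacent modules are connected.

Let $M$ be a large power of 4, and put

$$r=\sqrt M,\qquad T=M^3,\qquad \eta=e^{-M}.$$

Choose $Q>0$ with $F(Q)\ge1-\eta$ and $F(-Q)\le\eta$. We keep the network's unit of time and rescale $\tau_1,\tau_2,C$ by a common factor so that $(\tau_1+\tau_2)/2=2M^6$. Fix $\gamma\in(0,1/10)$, independent of $M$, such that $2M^6(1\pm3\gamma)\in(\tau_1,\tau_2)$.

### 4.1 The program

A module has a register that holds a state $s\in\Sigma$, a timer modulo $M^5$, and some auxiliary data. One step of its program is as follows.

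1. Each bit of the states of the two neighbours is pushed into a delay line with $T$ stages.
2. If the timer lies in $[M^5/8,M^5/4]$ and the word leaving the delay lines has been the same for the last $M^3$ steps, this word is stored as the observation $(s_-,s_+)$.
3. If the timer equals $M^5/2$, a fresh random bit $c$ is stored.
4. The timer is increased. If it returns to 0, then $s$ is replaced by $\mathrm{Tr}(s_-,s,s_+,c)$. We call this a *wrap*.

Item 2 needs only the previous word and a counter. Each bit of $s$ is written twice, as $y^+$ and as its complement $y^-$. An invalid register content is interpreted as some valid one, so every step produces a valid content.

Apart from the delay lines, a step involves $O(\log M)$ bits. Disjunctive normal forms therefore give a circuit of NOR gates with bounded depth and size polynomial in $M$. Each stage of a delay line is copied through two NOT gates of its own.

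### 4.2 The logic

We use scales $Q<\Lambda_1<\Lambda_2<\Lambda_3<\Lambda_4$. Each $\Lambda_k$ exceeds by at least $Q$ the total absolute weight of the terms of smaller scale that touch the module. In this subsection suppose that an updated neuron follows the sign of its field whenever the field has magnitude at least $Q$.

A *latch* of strength $\Lambda$ is a pair of neurons $u,u'$ with the term $\Lambda(2uu'-u-u')$. Only $u$ has other connections, so $u'$ always copies $u$. If the other fields are small, $u$ also copies $u'$. The two then agree after one update and keep their value.

There is a *work latch* of strength $\Lambda_3$ for each register bit, each gate and each input bit. There are two more for the random bit, and one *buffer* for each register bit. A *link* between work latches $u,v$ is the term $-2\Lambda_2uv$. We place links

- between each gate and its inputs;
- between each buffer and its register bit;
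- between each buffer and the gate that computes the new value of that bit;
- between the two random latches, one of which is an input of the circuit.

Work latches are operated by *pulse neurons*. A pulse neuron $d$ acts on each of its target latches $u$ in one of three ways.

- **Clear.** The term $-3\Lambda_3du$ sets $u$ to 0.
- **Fire.** The term $(\Lambda_3+\Lambda_2)du$ gives a cleared latch the field $\Lambda_2(1-2m)$, up to smaller scales, where $m$ is the number of linked latches that are on. So $u$ becomes the NOR of the linked latches.
- **Read.** An input latch has the terms $(\Lambda_3-Q)du+2Q\,u\,o$, where $o$ is an output of the adjacent module. If $u$ and its linked latches are cleared, its field during the pulse is $Q(2o-1)$. So $u$ copies $o$ if $o$ is constant during the pulse. Otherwise it settles on some value after the pulse.

One step of the program is carried out by the following sequence of pulses.

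1. Clear all work latches except the register.
2. Read the inputs.
3. Fire the two random latches together. The first to be updated turns on and keeps the other off. We call this a *race*.
4. Fire the gates, one layer at a time.
5. Clear the register.
6. Fire the buffers.
7. Clear the gates.
8. Fire the register.

In items 4, 6 and 8, every latch linked to a target is cleared unless it is an intended input of that target. The symmetric links therefore act in the intended direction only. The buffers receive the complement of the new register content, and item 8 complements it again. The number of pulse neurons is bounded independently of $M$.

Each bit of $s$ has an *output latch* $o,o'$ of strength $\Lambda_1$, with the additional term $2\Lambda_1o(y^+-y^-)$. It follows the register and holds its value while the register is cleared. In every state, the field that $o$ receives from its own module is an odd multiple of $\Lambda_1$. Hence the readers never affect it. We place the output for the flag at site $iP$.

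### 4.3 The clock

The *ring* consists of neurons $c_1,\dots,c_M$. In the complex plane put

$$v_j=(2c_j-1)e^{\pi\mathrm ij/M},\qquad z=\sum_jv_j .$$

There are $2M$ *legal* states, indexed by a position $\theta\in\mathbb Z_{2M}$. For $0\le\theta\le M$, position $\theta$ has $c_j=1$ exactly when $j\le\theta$, and position $\theta+M$ is its complement. These are the states in which the $v_j$ are $M$ consecutive $2M$-th roots of unity.

Flipping $c_j$ changes $|z|^2$ by $4-4\langle v_j,z\rangle$. This has two consequences.

**(R1)** In a legal state the flips that lead to $\theta\pm1$ leave $|z|^2$ unchanged. All other flips decrease it, because the other $v_j$ make a smaller angle with $z$.

**(R2)** In an illegal state some flip increases $|z|^2$ by at least 4. Otherwise all the $v_j$ would lie in an open half-plane, and they would be consecutive roots.

Divide the positions $1,\dots,M$ into consecutive arcs of nearly equal length. Assign the second, fourth, sixth and so on to the pulses in order, leaving the last arc unassigned. The pulse neuron of the arc $[j,j')$ has the term

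$$\Lambda_4d(2c_j-2c_{j'}-1).$$

Its updates are determined by the ring alone. In a legal state it turns on exactly when $\theta\in[j,j')$.

The ring is driven by $K$ *pairs* of neurons $(e_k,f_k)$, with the terms

$$Je_kf_k+a(c)e_k+b(c)f_k,$$

$$a(c)=a_0+\frac{2(a_1-a_0)}M\sum_{j\le M/2}c_j,\qquad b(c)=b_0+\frac{2(b_1-b_0)}M\sum_{j>M/2}c_j .$$

As $\theta$ increases, $(a,b)$ goes counterclockwise around our rectangle. Let $\Delta a_\theta,\Delta b_\theta$ be its increments from $\theta$ to $\theta+1$. Let $a^\pm_\theta,b^\pm_\theta$ be the largest and smallest values of $a,b$ at positions within $8r+1$ of $\theta$. Define $m_\theta$ as the minimum of $X\Delta a_\theta+Y\Delta b_\theta$ over

$$p(a^-_\theta,b^-_\theta)\le X\le p(a^+_\theta,b^+_\theta),\qquad p(b^-_\theta,a^-_\theta)\le Y\le p(b^+_\theta,a^+_\theta). \tag{6}$$

Apart from $O(r)$ terms near the corners, $\sum m_\theta$ consists of four Riemann sums of monotone functions, each shifted by $O(r)$ mesh points. Therefore

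$$\sum_\theta m_\theta=\Omega+O(r/M).$$

For large $M$ the average $\bar m$ of the $m_\theta$ is at least $\Omega/(3M)$. Choose $V:\mathbb Z_{2M}\to\mathbb R$ with

$$m_\theta+V(\theta+1)-V(\theta)=\bar m\quad\text{for all }\theta. \tag{7}$$

Among legal states, each position is detected by a product of two literals:

- $c_\theta(1-c_{\theta+1})$ detects $\theta$, for $0<\theta<M$;
- $c_1c_M$ detects $M$;
- the complementary literals detect the opposite positions.

So $V$ extends to a quadratic polynomial in $c$. The last terms of $G$ are

$$KV(c)+\Lambda_5|z|^2 .$$

We choose $K$ so large that $K\Omega/(4M)$ exceeds $Q$ plus the total weight between the ring and the pulse neurons, and so large that Lemma 2 below holds. Finally we choose $\Lambda_5$ so large that every flip that changes $|z|^2$ changes $G$ by at least $Q$ in the same direction.

## 5 The Dynamics of a Module

We generate an $\eta$-variant from independent Poisson *streams* of rate 1, one per neuron. Each point carries a uniform mark in $[0,1]$. The updated neuron becomes 1 if the mark is at most $q_i(x)$.

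Reassigning streams to neurons according to the past does not change the distribution of the process. We use this freedom twice.

- In a legal state, ring streams 1 and 2 go to the neurons whose flips lead to $\theta+1$ and $\theta-1$. In an illegal state, stream 1 goes to a neuron given by (R2). The whole assignment is a fixed function of the ring state.
- Whenever the pulse for the race turns on, a fresh fair *race bit* decides which of two streams goes to which competitor. Race bits are indexed by module, slot (defined next) and order within the slot.

Divide time into *beats* of length $r$ and into *slots* $[nT,(n+1)T)$.

For each value $a$ taken by $a(c)$, each value $b$ taken by $b(c)$, and the start of each beat, define two *comparison processes*. They use the streams of the pairs, with the biases frozen at $a,b$. The lower one starts from all zeros and uses $\max(F-\eta,0)$. The upper one starts from all ones and uses $\min(F+\eta,1)$. Each is run for two beats.

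A slot is *good* for a module if the following hold in it.

**(G1)** All marks, except those of the pairs, lie in $(2\eta,1-2\eta)$.

**(G2)** Every stream, except those of the pairs, has between $(1-\gamma)r$ and $(1+\gamma)r$ points in every beat.

**(G3)** In every comparison process, the two averages over the $K$ pairs stay within $1/M$ of their conditional expectations given the streams before the slot.

**(G4)** No delay line has an increasing sequence of update times that runs through all its latches in order.

These conditions involve only the streams of the module. By (G1), every neuron outside the pairs obeys fields of magnitude at least $Q$, as was assumed in Section 4.2.

**Lemma 2.** If $M$ is large and then $K$ is large, a slot is good with conditional probability at least $1-M^{-12}$, whatever the earlier streams.

**Proof.** The number of neurons outside the pairs is polynomial in $M$. So (G1) and (G2) fail with probability $e^{-c\sqrt M}$ times a polynomial, for some $c>0$.

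A delay line is a path of at least $4T$ linked latches. The time needed to update them in order is a sum of at least $4T$ independent exponential variables. It is less than $T$ with probability at most $e^{-T}$, which handles (G4).

In a comparison process the $K$ pairs are conditionally independent, and their jump rates are bounded. Their averages therefore concentrate as $K\to\infty$, uniformly over the slot and over the starting state. The number of comparison processes does not depend on $K$, which handles (G3). □

**Lemma 3.** Consider a sequence of consecutive good slots of a module, starting from any state. Within time $M^2$ the ring becomes legal, and it stays legal. Once it has been legal for time $2r$ in these slots, $\theta$ increases by one at every point of stream 1 and changes at no other time.

**Proof.** By (G1) and the choice of $\Lambda_5$, the quantity $|z|^2\in[0,M^2]$ never decreases. While the ring is illegal, every point of stream 1 increases it by at least 4. So the ring becomes legal within time $M^2$ by (G2). By (R1) it then stays legal and moves only at points of streams 1 and 2.

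Suppose the ring has been legal for time $2r$, and consider an update at time $t$ that decides between $\theta$ and $\theta+1$. Let $t_0$ be the start of the preceding beat. During $[t_0,t]$ the ring has made at most $8r$ moves. The biases of the pairs have therefore stayed between $(a^-_\theta,b^-_\theta)$ and $(a^+_\theta,b^+_\theta)$. Since $J>0$ and $F$ is nondecreasing, the pairs lie between the corresponding lower and upper processes started at $t_0$.

The means of a comparison process satisfy (3) with coefficients changed by at most $\eta$, and this system is still a contraction. Since $t-t_0\ge r$, they are within $o(1)$ of the fixed point of (3), as $M\to\infty$. By (G3) the empirical averages are within $2/M$ of these means. The factor 2 allows for a slot boundary in $[t_0,t]$, since the error present at the boundary is not expanded afterwards.

Thus the actual averages $\bar e,\bar f$ satisfy (6) up to $o(1)$. By (7), the pairs and the term $KV$ favour $\theta+1$ over $\theta$ by

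$$K\big(\bar e\,\Delta a_\theta+\bar f\,\Delta b_\theta+V(\theta+1)-V(\theta)\big)\ge K\big(\bar m-o(1/M)\big)\ge\frac{K\Omega}{4M}.$$

This exceeds the influence of the pulse neurons by at least $Q$. So the forward move is always made and the backward move never is. □

A *cycle* is one turn of the ring, ending at position $3M/2$. While the clock runs as in Lemma 3, a cycle lasts between $2M(1-2\gamma)$ and $2M(1+2\gamma)$. Every arc lasts a time of order $M$, and every operation of Section 4.2 needs only a bounded number of beats. So each complete cycle executes one step of the program.

Consequently, **by the end of one good slot a module runs its program correctly and displays its state, whatever its previous condition.** It continues to do so while its slots are good. Its *state* at the end of a good slot means the value of $s$ at the end of the last completed cycle, and we date each wrap by the end of its cycle.

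**Lemma 4.** The state of a module at the end of a good slot is determined by its own neurons at the start of the slot and by its own streams and race bits in the slot.

**Proof.** Compare two runs that differ only in the behaviour of the adjacent modules. The ring and the pairs are connected only to each other and to the pulse neurons, and the pulse neurons obey the ring. These parts therefore agree in the two runs. The readers do not affect the output latches.

So a disagreement can arise only at an input latch. It must then move along a delay line one latch at a time, at update times. By (G4) it does not leave the delay line during the slot. □

## 6 Networks and Cellular Automata

The states of the modules need not form an $\varepsilon$-trajectory. The past may reveal that a module has just broken down, and a further error is then likely. We avoid this by assigning to each module the state in which it *would* recover.

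**Proof of Theorem 2.** Start module $i$ with $s=\xi_i$, timer 0, matching outputs, all other work latches and all pulses off, and the ring at position $3M/2$. If the first slot is good, the ring stays away from the arcs of the pulses during the first two beats. The program then runs correctly from the start.

*The history $\zeta$.* We generate the streams of each module slot by slot. By Lemma 2, their conditional distribution in a slot is a mixture. With weight $1-M^{-12}$ it is the distribution conditioned on being good, and with weight $M^{-12}$ it is some other distribution. Draw a sample from each, and let an independent indicator select the one that is used. Call the slot *spoiled* if the second sample is selected. The indicators are independent of each other. All these data are independent of the race bits.

For $t\in[nT,(n+1)T)$, define $\zeta(i,t)$ as follows. Start module $i$ from its actual configuration at time $nT$, run it through the slot with the good sample, and take its state at the end. This is well defined by Lemma 4. If the slot is not spoiled, it is the actual state at time $(n+1)T$. Also $\zeta(\cdot,0)=\xi$.

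Let $u\in[nT,(n+1)T)$. The history $\zeta$ up to time $u$ is determined by the data of the slots before $n$, together with the good samples and race bits of slot $n$. We condition on all of these. **The indicators of all slots that end after $u$ remain independent, each with probability $M^{-12}$.** The race bits of the slots after $n$ also remain fresh. The argument below gives the unconditional bound as well.

*Clean windows are not defective.* Call $\{i\}\times I$ *clean* if no spoiled slot of module $i-1$, $i$ or $i+1$ ends at a time in $I$. Let $t_1=n_1T$ and $t_2=n_2T$ be consecutive switches of cell $i$ in a clean window.

Follow the actual run of module $i$ until $t_2$, and continue it with the good sample of slot $n_2$. In this run the slots $n_1-1,\dots,n_2$ are good, and the states at their ends are the values of $\zeta$. (If $t_1=0$, the initial configuration takes the place of slot $n_1-1$ and of the first wrap.) The state changes exactly at wraps. So consecutive wraps occur in slots $n_1$ and $n_2$. They are $M^5$ cycles apart, and hence

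$$\tau_1<2M^6(1-3\gamma)\le t_2-t_1\le2M^6(1+3\gamma)<\tau_2 .$$

In the same way, any subinterval of $I$ longer than $\tau_2$ contains $M^5$ correct cycles at a distance of more than $2T$ from its ends. It therefore contains a switch.

It remains to check the observation. Both neighbours run correctly throughout $[t_1,t_2]$. Each wraps at most once while the timer of module $i$ goes from 0 to $M^5/4$. So the word that is read changes only a bounded number of times in this period, and an observation is stored.

The stored word was read in $M^3$ consecutive cycles. These cycles lie after $t_1$ and before $(t_1+t_2)/2$, because the delay of $T$ cycles is much less than $M^5/8$. Neither neighbour wraps in the middle third of them, since a wrap changes the displayed word. That middle third lasts a time of order $M^4$, so it contains many whole slots. At a time $t$ in a central one, the stored word equals $(\zeta(i-1,t),\zeta(i+1,t))$, and $s=\zeta(i,t)$. Since $t_1<t\le t_2-\tau_1/2$, the window is not defective.

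*Windows that are not clean.* Only $O(C/T+1)=O(M^3)$ slots can prevent a given window from being clean. Each slot is relevant to at most three members of a family of disjoint windows. If $k$ such windows all fail to be clean, we can choose a spoiled slot for each, and at least $k/3$ of the chosen slots are distinct. For large $M$ the conditional probability of this is at most

$$\big(O(M^3)\,M^{-4}\big)^k\le\varepsilon^k. \tag{8}$$

*Coins.* Condition further on all samples and indicators. This fixes which windows are clean and leaves the later race bits independent and fair.

In a clean window with first switch $t_1$, designate the first race in the window after time $t_1+T$ at which the timer equals $M^5/2$. If the window has a coin, it is the outcome of this race. Whether a race is designated is known before its race bit is drawn, and that bit makes the winner uniform. Disjoint windows have different designated races. So $l$ clean windows have prescribed coins with probability at most $2^{-l}$.

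Now take $k+l$ disjoint windows as in Definition 2, and sum over the subset of the last $l$ that are not clean. By (8), the probability to be bounded is at most

$$\sum_{j=0}^l\binom lj\varepsilon^{k+j}2^{-(l-j)}=\varepsilon^k(1/2+\varepsilon)^l .$$

This is (1), so $\zeta$ is an $\varepsilon$-trajectory.

*The flag.* Suppose that slots $n-1,n,n+1$ of module $i$ are not spoiled and that there is no wrap in slots $n,n+1$. Then $x_{iP}$ equals the flag of $\zeta(i,\cdot)$ throughout slot $n$. While a module runs correctly, its wraps are at least $M^3$ slots apart. The expected long-run fraction of the remaining slots is therefore $O(M^{-3})$. This gives (2) for large $M$. □

## 7 RSBNs, Boltzmann Machines and Markov Random Fields

In a sequential RSBN [1] the units have states $S_i=\pm1$ and no biases. At each update, a connection of weight $w$ independently multiplies the state it carries by a random sign of mean $\beta w$. The updated unit takes the sign of the sum, with ties broken at random.

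We allow $N$ parallel connections between two units. In the language of stochastic computing, a unit reads $N$ bits from each connection before it decides.

**Theorem 3.** Let $0<\beta\le1$ and $\kappa>0$. There are $P$, $N$ and symmetric $P$-periodic weights in $(-1,1)$ with the following property. Consider the sequential RSBN on $\mathbb Z$ in which any two units at distance at most $2P$ are joined by $N$ parallel connections. For every $\varrho\in\{-1,1\}^{\mathbb Z}$ it has a stationary distribution with

$$Prob(S_{iP}S_{iP+1}=\varrho_i)\ge1-\kappa\quad\text{for all }i .$$

**Proof.** Carry out the construction with the Gaussian distribution function $\Phi$, which is not logistic.

First we remove the biases. Write $G$ in the variables $S=2x-1$. Add two units $g_i,g_i'$ to module $i$, with $g_i$ at site $iP+1$, and multiply every linear term of the module by $g_i$. Join $g_i$ and $g_i'$ by a positive weight that dominates all their other connections. In a sequence of good slots they agree after the first beat and then stay constant, regardless of the other units.

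Since $\Phi(-h)=1-\Phi(h)$, the products $g_iS_j$ then evolve like the units of the original module, if we use each mark to decide whether the updated unit agrees with $g_i$. The only change is that the outputs of an adjacent module $j$ are read complemented when $g_i\ne g_j$. To correct this, give each module one more output that is always 1. The circuit complements a neighbour's word whenever this bit is read as 0. Sections 5 and 6 now apply, with one extra beat for recovery.

The fields now have the form $h_i=\sum_jJ_{ij}S_j$, with $J_{ij}$ symmetric and periodic. Each unit of the RSBN has $n=4PN$ inputs. Put

$$\beta w_{ij}=J_{ij}\sqrt n/N .$$

These weights lie in $(-1,1)$ for large $N$. The sum of the inputs has mean $\sqrt n\,h_i$ and variance $n(1-O(1/N))$. By the Berry–Esseen theorem, the probability of the new state $+1$ is $\Phi(h_i)+O(N^{-1/2})$, uniformly in the state. A connection of weight zero delivers a fair sign whatever state it carries. So for large $N$ the RSBN is an $\eta$-variant, and the proof of Theorem 1(b) applies. □

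This RSBN lies in the regime of many inputs per unit, where Ref. [1] makes the Gaussian approximation. Nevertheless, no bounded energy function of finite range describes its stationary distributions, even approximately. Such an energy has one Gibbs distribution on the line. Choose each $\varrho_i$ to be a value of $S_{iP}S_{iP+1}$ that has Gibbs probability at most $1/2$. Theorem 3 then gives a stationary distribution that differs from the Gibbs distribution by at least $1/2-\kappa$ on a pair of adjacent units in every module.

Theorem 1 has two further consequences.

- The law $F$ may be arbitrarily close to the logistic function and equal to it outside an arbitrarily short interval. All flip rates are then within a factor arbitrarily close to 1 of those of the Boltzmann machine with the same weights. So no tolerance on the activation function, chosen independently of the weights, guarantees a unique stationary distribution.
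- If $F$ is continuous, all sufficiently small changes of the biases and nonzero weights give $\eta$-variants. The changes need be neither periodic nor symmetric. The coexistence of phases is therefore stable, as it is in Toom's two-dimensional model [17].

## 8 Conclusions

For sequential, periodic symmetric networks on the line, the logistic law is the only noise law that guarantees a unique stationary distribution. Under every other law, two neurons can supply work around a cycle. That work can run any asynchronous cellular automaton with a small fault rate, and by Gács's theorem the network can then store one bit per period forever.

The period and the weights depend on $F$ and are far too large for practical use. We have not treated parallel updating, weights invariant under the shift by a single site, or RSBNs with one connection per pair of units.
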